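# The log log Threshold for Variable Weights in Viscosity and Mann Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity algorithm for finitely many nonexpansive mappings of a Hilbert space that have a common fixed point. The weights vary, but stay away from zero. Suppose that the weights received by a mapping in any two time windows of length $q$ differ in total by at most $\Gamma(q)$, where $\Gamma\ge1$ is nondecreasing. For viscosity parameters that decrease to zero and satisfy a doubling condition, we determine the worst-case residual of the last iterate, up to constant factors in the exponent. A uniform rate exists exactly when $\sum_j 1/\Gamma(2^{2^j})=\infty$. The same condition decides whether the iteration without viscosity always converges strongly for linear, or more generally odd, mappings. The counterexamples need only two linear mappings and arbitrarily small oscillations of the weights.

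2020 *Mathematics Subject Classification.* 47H09, 47J25, 65J15.

*Keywords.* Split common null point problem, viscosity approximation, asymptotic regularity, strong convergence.

## 1. Introduction

Let $\mathcal H$ and $\mathcal K$ be real Hilbert spaces, with closed convex subsets $C_i\subset\mathcal H$ and $Q_i\subset\mathcal K$. The multiple-set split feasibility problem [6] asks for a point of $\bigcap C_i$ that a bounded linear operator sends into $\bigcap Q_i$. Latif, Vahidi and Eslamian [11] imposed this requirement for several operators $\mathcal A_k$ at once. Their algorithm has the form

$$
\begin{cases}y_n=\alpha_nx_n+\sum_{i=1}^m\beta_{n,i}T_ix_n,\\ x_{n+1}=\theta_n\gamma h(x_n)+(I-\theta_n\mathcal B)y_n.\end{cases}\tag{1}
$$

Here $h$ is a contraction with constant $b$, and $\mathcal B$ is bounded and self-adjoint with $\mathcal B\ge\bar\gamma I$, where $\gamma>0$ and $\gamma b<\bar\gamma$. For constant step sizes, the mappings in (1) are the CQ operators

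$$P_{C_i}\big(I-\lambda_i\mathcal A_k^*(I-P_{Q_i})\mathcal A_k\big).$$

Strong convergence is proved in [11], for two operators, when $\theta_n\to0$, $\sum\theta_n=\infty$ and $\liminf\alpha_n\beta_{n,i}>0$. The argument uses only that the mappings are nonexpansive. It therefore also covers the split common null point problem [5], where resolvents replace the projections.

The weights in this theorem need not converge or have bounded variation. Its proof rests on a lemma of Maingé [13] and gives no bound on the residual

$$r(x)=\max_i\|x-T_ix\|.$$

This raises two questions. After how many steps is $r(x_n)$ guaranteed to be small? For which weights is viscosity needed to obtain strong convergence?

For one mapping, and hence for constant weights, polynomial residual bounds are known under standard parameter choices [7, 8, 15]. Rates for families of mappings are available under error bounds [3, 4, 12]. Without viscosity, the iterates of one odd averaged mapping converge strongly [2]. So do quasi-periodic products of orthogonal projections [16], although unrestricted products need not [10]. We know of no earlier sharp answer to either question for general nonexpansive mappings with freely varying weights.

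Both answers depend on the balance function of the weights, a notion from combinatorics on words [1].

**Definition 1.1.** *Nonnegative weights with $\alpha_n+\sum_i\beta_{n,i}=1$ are* admissible, *with constants $\delta>0$ and $p\in\mathbb N$, if*

$$\alpha_n\ge\delta,\qquad \sum_{k=n}^{n+p-1}\beta_{k,i}\ge\delta\qquad\text{for all }n,i.$$

*Let $\Gamma:[1,\infty)\to[1,\infty)$ be nondecreasing. The weights are* $\Gamma$-balanced *if*

$$\Big|\sum_{k=0}^{q-1}(\beta_{n+k,i}-\beta_{n'+k,i})\Big|\le\Gamma(q)\qquad\text{for all }n,n',q,i.$$

The weights of [11] are eventually admissible with $p=1$. All weights are balanced with $\Gamma(q)=q$. Put

$$\tau_j=2^{2^j},\qquad S(L)=\sum_{j\ge0,\ \tau_j\le L}\frac1{\Gamma(\tau_j)},\qquad L_n=\min\Big\{n,\ \frac1{\max_{n/2\le k\le n}\theta_k}\Big\}.$$

We prove that the worst-case value of $r(x_n)$ lies between $ce^{-CS(L_n)}$ and $Ce^{-cS(L_n)}$. The lower bound assumes that $\theta_n$ is nonincreasing, tends to zero and satisfies a doubling condition. For $\theta_n=1/(n+2)$, or for $\theta_n\equiv0$, the result reads as follows.

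| $\Gamma(q)$ for large $q$ | worst-case residual |
|---|---|
| a constant $\Gamma$ | $(\log n)^{-\Theta(1/\Gamma)}$ |
| $\log\log q$ | $(\log\log n)^{-\Theta(1)}$ |
| $(\log\log q)^{1+\varepsilon}$ or larger | no uniform rate |

In particular, the parameter conditions of [11] give no uniform rate for nonexpansive mappings. We also prove that viscosity can be dropped for all odd mappings and all admissible $\Gamma$-balanced weights exactly when $S(\infty)=\infty$.

The counterexamples occur for split null point problems with two operators, and for Douglas–Rachford operators of three subspaces. We do not claim sharpness within the smaller class of CQ operators built from metric projections.

Comparing the last iterate with earlier ones is a familiar device in convex minimization [19]. Here there is no objective function, and we compare whole orbits after a separate change of time for each mapping. The examples borrow pulse compression by Golay sequences [9] and the idea of the geometric phase gate [18].

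## 2. Preliminaries

Throughout, $T_1,\dots,T_m:\mathcal H\to\mathcal H$ are nonexpansive, with common fixed point set $\Omega\ne\emptyset$. We normalize $\|\mathcal B\|=1$ and assume $\theta_n\in[0,1]$. The letters $c,C$ denote positive constants that may change from line to line.

Write $G_i=I-T_i$ and $W_n=I-\sum_i\beta_{n,i}G_i$. An *orbit* is a sequence with $x_{k+1}=W_kx_k$. Each $W_k$ is nonexpansive and satisfies $\|W_kx-x\|\le r(x)$. The function $r$ is $2$-Lipschitz, and

$$\|G_ix-G_iy\|^2\le2\langle G_ix-G_iy,x-y\rangle.\tag{2}$$

For $L\ge2$ we have

$$S(L^2)\le S(L)+1,\qquad S(L)\le1+\log_2\log_2L.\tag{3}$$

In the first two lemmas the weights are admissible, and $C$ depends only on $\delta,p$.

**Lemma 2.1.** *For every orbit, every $z\in\mathcal H$ and every $N\ge p$,*

$$\sum_{k<N}r(x_k)^2\le C\big(\|x_0-z\|+Nr(z)\big)^2.$$

*Proof.* Put $a_k=\|x_k-z\|$ and $M=a_0+Nr(z)$. By (2) and convexity of the squared norm,

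$$\|W_kx_k-W_kz\|^2\le a_k^2-\alpha_k\sum_i\beta_{k,i}\|G_ix_k-G_iz\|^2.$$

Also $a_{k+1}\le\|W_kx_k-W_kz\|+r(z)$. Thus $a_k\le M$ for $k\le N$, and $a_{k+1}^2\le\|W_kx_k-W_kz\|^2+2Mr(z)$ for $k<N$. Summation gives

$$\sum_{k<N}E_k\le CM^2,\qquad E_k:=\sum_i\beta_{k,i}\|G_ix_k\|^2.$$

Given $k$, take a block $J\subset[0,N)$ of $p$ consecutive indices containing $k$. For each $i$ there is $l\in J$ with $\beta_{l,i}\ge\delta/p$. Hence

$$\|G_ix_k\|\le\|G_ix_l\|+2\|x_k-x_l\|\le\big(\sqrt{p/\delta}+2\sqrt p\big)\Big(\sum_{s\in J}E_s\Big)^{1/2}.$$

Now square and sum over $k$. □

**Lemma 2.2.** *Let $(x_k)$ and $(x'_k)$ be orbits with weights $\beta$ and $\beta'$. Suppose that $g\ge1$ and $|\sum_{k<l}(\beta_{k,i}-\beta'_{k,i})|\le g$ for all $i$ and all $l\le N$. Then*

$$\|x_N-x'_N\|\le\|x_0-x'_0\|+C\Big(g\sum_{k<N}\big(r(x_k)^2+r(x'_k)^2\big)\Big)^{1/2}.$$

*Proof.* Let $b_{k,i}=\sum_{s<k}\beta_{s,i}$, and define $b'_{k,i}$ likewise. For $0\le k,l<N$, let $\mu_i(k,l)$ be the length of

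$$[b_{k,i},b_{k+1,i})\cap[b'_{l,i},b'_{l+1,i}).$$

Any $D=p\lceil g/\delta\rceil$ consecutive weights of one mapping sum to at least $g$. Consequently $\mu_i(k,l)=0$ if $|k-l|>D$. Moreover, $\sum_l\mu_i(s,l)\le\beta_{s,i}$ and $\sum_k\mu_i(k,s)\le\beta'_{s,i}$, with equality in both when $s<N-D$. Define

$$z_t=x_0-x'_0-\sum_{k<t}\sum_{i,l}\mu_i(k,l)(G_ix_k-G_ix'_l).$$

Put $\rho_s=r(x_s)+r(x'_s)$ for $0\le s<N$, and $\rho_s=0$ otherwise. Let $\sigma_k=\sum_{|s-k|\le D}\rho_s$. We claim that

$$\|x_k-x'_l-z_k\|\le\sigma_k\qquad(0\le k,l\le N,\ |k-l|\le D).\tag{4}$$

Indeed, the vector on the left equals

$$-\sum_i\sum_{s<k}\Big(\beta_{s,i}-\sum_t\mu_i(s,t)\Big)G_ix_s+\sum_i\sum_{s<N}\Big(\beta'_{s,i}\mathbf 1_{s<l}-\sum_{t<k}\mu_i(t,s)\Big)G_ix'_s.$$

The two coefficients have modulus at most $\beta_{s,i}$ and $\beta'_{s,i}$, respectively. Both vanish when $|s-k|>D$. This proves (4).

Since $\sum_{i,l}\mu_i(k,l)\le1$, convexity and (2) give

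$$\|z_{k+1}-z_k\|^2\le2\sum_{i,l}\mu_i(k,l)\langle G_ix_k-G_ix'_l,\ x_k-x'_l\rangle.$$

Therefore

$$\begin{aligned}\|z_{k+1}\|^2-\|z_k\|^2&\le2\sum_{i,l}\mu_i(k,l)\langle G_ix_k-G_ix'_l,\ x_k-x'_l-z_k\rangle\\&\le2\sigma_k\sum_{i,l}\mu_i(k,l)(\rho_k+\rho_l).\end{aligned}$$

The matrix $\sum_i\mu_i$ has row and column sums at most one. By Cauchy–Schwarz,

$$\|z_N\|^2-\|z_0\|^2\le4\|\sigma\|_2\|\rho\|_2\le4(2D+1)\|\rho\|_2^2.$$

Finally, apply (4) with $k=l=N$, and use $\sigma_N\le\sqrt D\|\rho\|_2$. □

The remaining lemmas serve the counterexamples. A long pulse will travel along a chain of sites. At one place in the chain, the weights change the signs of parts of the pulse. A suitable sign pattern then lets a pulse of length $N$ be compressed to length about $N^{2/3}$.

**Lemma 2.3.** ([9]) *If $M$ is a power of two, there are signs $\sigma_0,\dots,\sigma_{2M-1}$ such that*

$$\sum_{k=0}^{M-1-l}(\sigma_k\sigma_{k+l}+\sigma_{M+k}\sigma_{M+k+l})=0\qquad(0<l<M).$$

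The examples use two linear nonexpansive mappings $T_1=T_+$ and $T_2=T_-$. For $u\in[-1,1]$ put

$$T(u)=\tfrac{1+u}2T_++\tfrac{1-u}2T_-,\qquad W(u)=\tfrac12\big(I+T(u)\big).$$

A *control* $(u_n)$ thus defines the weights $\alpha_n=1/2$, $\beta_{n,1}=(1+u_n)/4$ and $\beta_{n,2}=(1-u_n)/4$.

A product of the operators $W(u_n)$ is the expectation of a random product. At each time $n$ we toss a fair coin, and on heads we make a *move*, that is, we apply $T(u_n)$.

**Lemma 2.4.** *Let $\xi_1,\dots,\xi_{k+d}$ be orthonormal, with $T_\pm\xi_l=\xi_{l+1}$ for $l<k+d$. Under any control, $2k$ steps carry $d^{-1/2}\sum_{l=1}^d\xi_l$ to within $2k^{1/4}d^{-1/2}$ of $e=d^{-1/2}\sum_{l=1}^d\xi_{k+l}$.*

*Proof.* After $Z$ moves, the distance from $e$ is at most $2\sqrt{|Z-k|/d}$. This is clear if $Z\le k$ or $Z\ge k+d$. Otherwise, $d-(Z-k)$ of the terms agree with terms of $e$, and both remainders have norm at most $\sqrt{(Z-k)/d}$. Now take expectations and use $\mathbb E(Z-k)^2=k/2$. □

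**Definition 2.5.** *Let $\ell\ge2$ be a power of two. A* gate *of length $\ell$ consists of a real Hilbert space $\mathcal E$, a unit vector $v\in\mathcal E$, and linear nonexpansive mappings $K_{s,\pm}$ of $\mathcal E$ for $1\le s\le\ell$. Put $K_s(u)=\frac{1+u}2K_{s,+}+\frac{1-u}2K_{s,-}$.*

*A* pattern *is an $\ell$-periodic sequence $w:\mathbb Z\to[-1,1]$ with mean zero. Its* transmission *is*

$$t(w)=\mathbb E\,\langle K_\ell(w_{\nu_\ell})\cdots K_1(w_{\nu_1})v,v\rangle\in[-1,1].$$

*Here $\nu_\ell$ is uniform modulo $\ell$. The gaps $\nu_{s+1}-\nu_s$ are independent of it and of each other, and equal $k\ge1$ with probability $2^{-k}$. The* contrast *of two patterns $w^\pm$ is $\kappa=(t(w^+)-t(w^-))/2$.*

The gaps have mean $2$ and variance $2$. The simplest gate is the *shutter*, given by $\ell=2$, $\mathcal E=\mathbb R$ and $K_{s,\pm}=\pm1$. Its patterns $w^+=0$ and $w_n^-=\eta(-1)^n$ have transmissions $0$ and $-\eta^2/3$. Their contrast is $\eta^2/6$.

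**Lemma 2.6.** *Let $0<\eta<1$, and put $\chi(N)=N^{-1/20}+1/\Gamma(N^{1/20})$. For $N$ large in terms of $\eta$, there is a gate of length at most $N^{1/4}$, with patterns $w^\pm$, such that:*

(i) *$|w_n^\pm|\le\eta$, and any $q$ consecutive terms of either pattern have sum at most $\Gamma(q)$ in modulus;*

(ii) *$\kappa\ge\max\{\eta^2/6,\ 1-C\chi(N)\}$, with $C$ absolute;*

(iii) *if $\Gamma$ is unbounded, then $\|w^\pm\|_\infty\to0$ as $N\to\infty$.*

*Proof.* Let $\Lambda$ be the least power of two with $\Lambda\ge N^{1/10}$. Let $g$ be the largest power of two not exceeding $\min\{N^{1/20},\Gamma(N^{1/20})\}$. Put

$$\ell=8\Lambda^2/g,\qquad\omega=2\pi/\Lambda,\qquad w^+=0,\qquad w_n^-=(g/\Lambda)\cos\omega n.$$

For large $N$ we have $\Lambda\ge8$, $\ell\le N^{1/4}$ and $|w_n^-|\le N^{-1/20}\le\eta$. A sum of $q$ consecutive terms has modulus at most $\min\{qN^{-1/20},g\}\le\Gamma(q)$.

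Let $\mathcal E=L^2(\mathbb R;\mathbb C)$, regarded as a real space, and let $v$ be a normalized Gaussian. Define one-parameter groups of isometries by

$$X_3(a)f(x)=f(x-a),\qquad X_4(a)f(x)=e^{iax}f(x),$$

together with $X_1(a)=X_3(-a)$, $X_2(a)=X_4(-a)$ and $X_{k+4}=X_k$. Direct calculation gives

$$X_4(a)X_3(a)X_2(a)X_1(a)=e^{ia^2}I.\tag{5}$$

For $D\in\mathbb R^8$ put $X(D)=X_8(D_8)\cdots X_1(D_1)$. Changing one factor at a time shows that

$$\|X(D)v-X(D^0)v\|\le C|D-D^0|\qquad(D\in\mathbb R^8,\ \|D^0\|_\infty\le2).\tag{6}$$

Indeed, each changed factor acts on a Gaussian with bounded translation and modulation.

Split $\{1,\dots,\ell\}$ into eight consecutive blocks $I_1,\dots,I_8$ of equal length. For $s\in I_k$, let $c_s=\cos2\omega s$ if $k\le4$, and $c_s=\sin2\omega s$ otherwise. Put

$$K_{s,\pm}=X_k\big(\pm2\sqrt\pi\,c_s/\Lambda\big).$$

Given the times $\nu_s$, choose independent signs $\epsilon_s$ with means $w_{\nu_s}$. Then

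$$t(w)=\mathbb E\langle X(D)v,v\rangle,\qquad D_k=\frac{2\sqrt\pi}{\Lambda}\sum_{s\in I_k}c_s\epsilon_s.$$

Each $D_k$ has conditional variance at most $4\pi/g$. For $w^+$ the means vanish, so (6) gives

$$1-t(w^+)=\tfrac12\mathbb E\|X(D)v-v\|^2\le C/g.$$

For $w^-$, write $\omega\nu_s=\vartheta+2\omega s+\omega\zeta_s$, where $\vartheta=\omega(\nu_1-2)$ and $\mathbb E\zeta_s^2\le2\ell$. Deleting the $\zeta_s$ changes $\mathbb E[D_k\mid\nu]$ by a quantity of mean square at most $C\omega^2\ell\le C/g$. Since $\Lambda$ divides $|I_k|$, what remains is

$$D_k^0=\sqrt\pi\cos\vartheta\quad(k\le4),\qquad D_k^0=-\sqrt\pi\sin\vartheta\quad(k\ge5).$$

By (5), $X(D^0)=e^{i\pi}I=-I$ for every $\vartheta$. Hence (6) gives

$$1+t(w^-)=\tfrac12\mathbb E\|X(D)v+v\|^2\le C/g.$$

Thus $\kappa\ge1-C\chi(N)$. If this bound is less than $\eta^2/6$, use the shutter instead. When $\Gamma$ is unbounded, this does not happen for large $N$. □

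The *line* of a gate is the Hilbert sum over sites $s\in\mathbb Z$, with fibre $\mathcal E$ for $0<s<\ell$ and fibre $\mathbb R$ elsewhere. On the line, a move shifts the content of site $s-1$ to site $s$. It also applies $K_{s,\pm}$ when $1\le s\le\ell$. A scalar $a$ entering the gate is read as $av$, and a vector leaving the gate is replaced by its inner product with $v$. This defines two linear nonexpansive mappings.

**Lemma 2.7.** *Let $\ell\le N^{1/4}$ and $d\mid N$. For $0\le k<2N/d$, let $J_k=(-(k+1)d,-kd]$, let $|a_k|\le1$, and let $w^k$ be a pattern. Start on the line from $\sum_ka_k\mathbf 1_{J_k}$. Use any control that equals $w^k$ at the times $[2kd,2(k+1)d)$. After $8N$ steps the state is within $CN^{3/4}d^{-1/2}$ of*

$$\sum_ka_k\,t(w^k)\,\mathbf 1_{J_k+4N},$$

*where $C$ is absolute.*

*Proof.* Consider the final content of site $s+4N$. Let $\Delta$ be the distance from $s$ to $\{0,-d,\dots,-2N\}$. The error at this site is at most $2$, so assume $\Delta\ge\sqrt N\ge2\ell$.

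The number $Z$ of moves has mean $4N$ and variance $2N$. The random content of our site comes from site $s+4N-Z$. If $s\notin(-2N,0]$, it vanishes unless $|Z-4N|\ge\Delta$. The error is then at most $2N/\Delta^2$.

Now let $s\in J_k$, and extend the coin tosses to negative times. Counting backwards from the end, let $\nu_\ell$ be the time of head number $s+4N-\ell+1$. Let $\nu_1<\dots<\nu_{\ell-1}$ be the heads just before it. The variables $\nu_1$ and $\nu_\ell$ have means $-2s$ and $-2s+2\ell-2$, and variances at most $8N$.

By Chebyshev's inequality, outside an event of probability $CN/\Delta^2$, the starting site lies in $J_k$ and all the $\nu_j$ lie in $[2kd,2(k+1)d)$. The $\nu_j$ are then the times of passage through the gate, and the content is

$$a_k\langle K_\ell(w^k_{\nu_\ell})\cdots K_1(w^k_{\nu_1})v,v\rangle.$$

The variable $8N-\nu_\ell$ is independent of the gaps between the $\nu_j$. It is a sum of at least $N$ independent geometric variables, each with characteristic function of modulus $(1+8\sin^2(\xi/2))^{-1/2}$. By Fourier inversion, its law modulo $\ell$ is within

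$$\ell\,(1+32/\ell^2)^{-N/2}\le C/N$$

of the uniform law in total variation. The error at our site is therefore at most $CN/\Delta^2+C/N$. The squares of all the errors sum to at most $C(N/d)\sqrt N$. □

A *ladder* is a finite or infinite sequence $N_0<N_1<\cdots$ of powers of two with $N_{j-1}^{5/4}\le N_j\le N_{j-1}^{3/2}$. Each interval $[\tau_i,\tau_{i+1})$ contains at most four of the numbers $N_j^{1/20}$. Hence, for large $N_0$,

$$\sum_{j=1}^J\chi(N_j)\le1+4S(N_J).\tag{7}$$

For the same reason, if $S(\infty)<\infty$, then $\sum_j\chi(N_j)\to0$ as $N_0\to\infty$.

**Lemma 2.8.** *Take a ladder. For each $j\ge1$, take a gate of length at most $N_j^{1/4}$, with patterns of contrast $\kappa_j$. Then there are linear nonexpansive mappings $T_\pm$ and orthonormal vectors $e_0,e_1,\dots$ with the following properties.*

*For each $j\ge1$ there are two controls of length $20N_j+2N_{j-1}$, made of full periods of the $j$th patterns. The corresponding products $\Phi_j^\pm$, and $\Psi_j=\frac12(\Phi_j^+-\Phi_j^-)$, satisfy*

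$$\|\Psi_je_j-\kappa_je_{j-1}\|\le CN_{j-1}^{-1/8},\tag{8}$$

$$\|\Phi_j^+e_j-e_{j-1}\|\le2(1-\kappa_j)+CN_{j-1}^{-1/8},\tag{9}$$

*with $C$ absolute. Moreover,*

$$\langle x,e_0\rangle^2\le4N_0\,r(x)\qquad(\|x\|\le1).\tag{10}$$

*If all $\kappa_j\ge\kappa_*>0$ and $N_0$ is large in terms of $\kappa_*$, then*

$$\langle\Psi_1\cdots\Psi_Je_J,e_0\rangle\ge\tfrac12\kappa_1\cdots\kappa_J.\tag{11}$$

*Proof.* Level $j$ consists of two copies of the line of the $j$th gate. At level $0$ use a gate whose mappings are zero. The space is the Hilbert sum of the levels, and $\tilde T_\pm$ are the sums of the line mappings.

At level $j$, write $N=N_j$, and let $\mathbf a_s,\mathbf b_s$ be the unit vectors at the scalar sites of the two lines. Put

$$\phi_j^l=\frac{\mathbf a_{l-N}+\mathbf b_{l-2N}}{\sqrt2}\quad(0\le l\le N),\qquad e_j=N^{-1/2}\sum_{l=1}^N\phi_j^l.$$

For $j\ge1$, let $d=N_{j-1}$ and $M=N/d$. With the signs of Lemma 2.3, put

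$$\psi_j^l=(2M)^{-1/2}\sum_{k<M}\big(\sigma_k\mathbf a_{l-kd}+\sigma_{M+k}\mathbf b_{l-N-kd}\big)\qquad(l\ge3N).$$

These vectors lie beyond the gate. They are orthonormal: two of them have disjoint supports unless $d$ divides the difference of their indices, and in that case Lemma 2.3 applies.

Let $\Sigma$ exchange $\psi_j^{10N_j}$ with $\phi_{j-1}^0$ for each $j\ge1$, and fix the orthogonal complement of these vectors. Define $T_\pm=\tilde T_\pm\Sigma$.

The control with sign $\epsilon$ uses the pattern $w^{\epsilon\sigma_k}$ at the times $[2kd,2(k+1)d)$, for $0\le k<2M$. Afterwards it uses $w^+$. The gate length divides $d$, so only full periods occur.

Start from $e_j$. During the first $8N$ steps the state does not meet the supports of the exchanged vectors, so Lemma 2.7 applies to each line. Since $e_j$ has height $(2N)^{-1/2}$, the error is at most $CN^{1/4}d^{-1/2}\le Cd^{-1/8}$. Put

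$$f=d^{-1/2}\sum_{l=4N-d+1}^{4N}\psi_j^l.$$

Up to this error, half the difference of the two states is $\kappa_jf$. Up to the same error, the state for $\epsilon=+$ is within $2(1-\kappa_j)$ of $f$, because $|t(w^\pm)\mp1|\le2(1-\kappa_j)$.

Both mappings $T_\pm$ shift the orthonormal chain

$$\psi_j^{4N-d+1},\ \dots,\ \psi_j^{10N},\ \phi_{j-1}^1,\ \dots,\ \phi_{j-1}^d.$$

The two controls agree during the remaining $2(6N+d)$ steps. By Lemma 2.4, these steps carry $f$ to within $Cd^{-1/8}$ of $e_{j-1}$. This proves (8) and (9).

The gate at level $0$ absorbs everything, so $T_+^{2N_0}e_0=0$. For $\|x\|\le1$ it follows that

$$\langle x,e_0\rangle^2\le\|x\|^2-\|T_+^{2N_0}x\|^2\le2\|x-T_+^{2N_0}x\|\le4N_0r(x).$$

Finally, since $\|\Psi_j\|\le1$, telescoping (8) gives

$$\|\Psi_1\cdots\Psi_Je_J-\kappa_1\cdots\kappa_Je_0\|\le C\kappa_1\cdots\kappa_J\sum_j\kappa_*^{-j}N_{j-1}^{-1/8}.$$

As $N_j\ge N_0^{(5/4)^j}$, the last sum is small for large $N_0$. This proves (11). □

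Any control made of zeros and of full periods of patterns from Lemma 2.6, possibly reversed, gives $\Gamma$-balanced weights. Indeed, a window of length $q$ contains at most two incomplete periods. The sum of the control over it therefore has modulus at most $2\Gamma(q)$.

## 3. The Results

For a fixed $z\in\Omega$ put

$$R=\max\Big\{\|x_0-z\|,\ \frac{\|\gamma h(z)-\mathcal Bz\|}{\bar\gamma-\gamma b}\Big\}.$$

**Theorem 3.1.** *Let $T_1,\dots,T_m$ be nonexpansive mappings with a common fixed point. Let $\{x_n\}$ be generated by (1), with admissible $\Gamma$-balanced weights and any $\theta_n\in[0,1]$. Then*

$$r(x_n)\le CR\,e^{-cS(L_n)}\qquad(n\ge1),$$

*where $c,C$ depend only on $\delta$ and $p$.*

*Proof.* First consider an orbit $v_0,\dots,v_{N-1}$ with $N\ge p$. Put

$$E(\tau)=\sum_{k=N-\tau}^{N-1}r(v_k)^2.$$

Let $\tau\ge\max\{2,p\}$ be an integer with $\tau^4\le N$. Write $t=N-\tau$ and $\Delta=E(\tau^4)-E(\tau)$.

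Choose $1\le q\le\tau^2$ with $r(v_{t-q})^2\le\Delta/\tau^2$. The interval $[N-\tau^4,t)$ contains at least $\tau^2/2$ disjoint blocks of length $q$. On one of them, say $[a,a+q)$, the squared residuals sum to at most $2\Delta/\tau^2$. Thus

$$\|v_{a+q}-v_a\|^2\le2\Delta.\tag{12}$$

We compare the orbits starting at the times $a$ and $a+q$. For every $l$,

$$\Big|\sum_{k<l}(\beta_{a+k,i}-\beta_{a+q+k,i})\Big|=\Big|\sum_{k<q}(\beta_{a+k,i}-\beta_{a+l+k,i})\Big|\le\Gamma(\tau^2).\tag{13}$$

Lemma 2.2, applied for $t-q-a$ steps, gives $\|v_t-v_{t-q}\|^2\le C\Gamma(\tau^2)\Delta$. Now apply Lemma 2.1 to the last $\tau$ points, with reference point $v_{t-q}$. We obtain

$$E(\tau)\le C\Gamma(\tau^2)\big(E(\tau^4)-E(\tau)\big).$$

Consequently $E(\tau_j)\le e^{-c/\Gamma(\tau_{j+1})}E(\tau_{j+2})$ whenever $\tau_j\ge p$ and $\tau_{j+2}\le N$. Iterate this over every second $j$. Since $\Gamma\ge1$ is nondecreasing, the resulting reciprocals sum to at least $S(N)/2-C$. Lemma 2.1 with $z\in\Omega$ bounds $E(N)$, and so

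$$r(v_{N-1})\le C\|v_0-z\|e^{-cS(N)}.\tag{14}$$

We return to (1). Since $\|I-\theta_k\mathcal B\|\le1-\theta_k\bar\gamma$ (see [14]),

$$\|x_{k+1}-z\|\le\big(1-\theta_k(\bar\gamma-\gamma b)\big)\|x_k-z\|+\theta_k\|\gamma h(z)-\mathcal Bz\|.$$

Hence $\|x_k-z\|\le R$, and

$$\|x_{k+1}-W_kx_k\|=\theta_k\|\gamma h(x_k)-\mathcal By_k\|\le2R\theta_k.$$

Because $r(x_n)\le2R$, we may assume $L_n\ge\max\{4,p^2\}$. Take $N=\lfloor\sqrt{L_n}\rfloor+1$, and let $(v_k)$ be the orbit starting from $x_{n-N+1}$ at time $n-N+1\ge n/2$. Then $\|v_{N-1}-x_n\|\le2R/\sqrt{L_n}$. The theorem follows from (14) and (3). □

The next theorem shows that only the constants can be improved.

**Theorem 3.2.** *Let $0<\eta<1$. Let $\{\theta_n\}\subset[0,1]$ be nonincreasing, with $\theta_n\to0$ and $\theta_n\le A\theta_{2n}$ for some $A\ge1$. The choice $\theta_n\equiv0$ is allowed. There are $c,C,L_*>0$, depending only on $\eta$ and $A$, with the following properties.*

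(i) *If $L_n\ge L_*$, there are two linear nonexpansive mappings of a separable Hilbert space, a point with $\|x_0\|\le1$, and $\Gamma$-balanced weights satisfying*

$$\alpha_k=\tfrac12,\qquad|\beta_{k,i}-\tfrac14|\le\tfrac\eta4,$$

*such that (1), with $\mathcal B=I$, $\gamma=1$ and $h\equiv x_0$, gives*

$$r(x_n)\ge c\,e^{-CS(L_n)}.$$

(ii) *For every positive sequence $\varepsilon_n\to0$, such data can be chosen independently of $n$ so that*

$$\limsup_{n\to\infty}\ \varepsilon_n^{-1}e^{CS(L_n)}r(x_n)=\infty.$$

*Proof.* (i) Put $\kappa_*=\eta^2/6$. Fix $k_*\ge5$ so large that Lemma 2.6, (7) and (11) apply when $N_0\ge2^{k_*}$. The gates of Lemma 2.6 satisfy $\kappa_j\ge e^{-C\chi(N_j)}$. By (7), there is $C_1$ such that every such ladder with $N_J\le L_n$ satisfies

$$\kappa_1\cdots\kappa_J\ge\rho:=e^{-C_1(1+S(L_n))}.$$

Let $\varepsilon>0$ be a small constant, to be chosen in terms of $\eta,A$. Let $N$ be the power of two with

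$$\varepsilon\rho^2L_n\le N<2\varepsilon\rho^2L_n.$$

By (3), $N\to\infty$ and $N^{-1/4}/\rho\to0$ as $L_n\to\infty$, uniformly in $\Gamma$. Starting from $N$, repeatedly replace $2^k$ by $2^{\lceil2k/3\rceil}$, as long as the exponent stays at least $k_*$. This gives a ladder with $N_J=N$ and $2^{k_*}\le N_0\le2^{2k_*}$. Apply Lemma 2.8 to this ladder and the gates of Lemma 2.6.

Add one more line, whose gate is the shutter. Let $\Sigma$ also exchange its unit vector at site $10N$ with $\phi_J^0$. This does not affect the proof of (8)–(11).

Put $L=AL_n$. The assumptions on $\theta_k$ give $L\ge\min\{n,1/\theta_n\}$. On the new line, define the unit vector $x_0$ by

$$x_0(s)=a(1-1/L)^{|s|}\quad(s\le0),\qquad x_0(s)=0\quad(s>0).$$

Here $1/L\le a^2\le2/L$.

The shutter transmits nothing when $u=0$, so $W(0)x_0=(1-\frac1{2L})x_0$. As long as the control has been zero, we therefore have $x_k=\xi_kx_0$, where $\xi_0=1$ and

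$$0\le1-\xi_{k+1}\le(1-\theta_n)(1-\xi_k)+\frac1{2L}\qquad(k<n).$$

Thus $1-\xi_k\le\min\{n,1/\theta_n\}/(2L)\le1/2$.

Next we cut a pulse out of $x_0$. Let $\Phi_{J+1}^\pm$ be the products for two controls of length $22N$. The first control is zero. The second equals $\eta(-1)^k$ for $2N$ steps and is zero afterwards. Put $\Psi_{J+1}=\frac12(\Phi_{J+1}^+-\Phi_{J+1}^-)$.

The part of $x_0$ on the sites $s\le-2N$ cannot enter the gate while the controls differ, so $\Psi_{J+1}$ annihilates it. The rest of $x_0$ is within $Ca\sqrt N\,N/L$ of $a\mathbf 1_{(-2N,0]}$. Apply Lemma 2.7 with $d=N$, and then Lemma 2.4 with $k=7N$. This gives

$$\|\Psi_{J+1}x_0-a\sqrt N\,\kappa_*e_J\|\le Ca\sqrt N\,\big(N^{-1/4}+N/L\big).$$

For small $\varepsilon$ and large $L_n$, (11) now yields

$$\langle\Psi_1\cdots\Psi_{J+1}x_0,e_0\rangle\ge\tfrac14a\sqrt N\,\kappa_*\rho\ge c\sqrt\varepsilon\,\rho^2,$$

with $c$ independent of $\varepsilon$. The left side is an average of the $2^{J+1}$ numbers $\pm\langle\Phi_1^\pm\cdots\Phi_{J+1}^\pm x_0,e_0\rangle$. One of them therefore has modulus at least $c\sqrt\varepsilon\rho^2$.

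The corresponding control has length at most $66N\le n/2$. Place it so that it ends at time $n$, and use zero at all other times. The resulting weights are $\Gamma$-balanced.

All iterates have norm at most one. During the chosen control, the viscosity term changes each step by at most $2/L_n$. Hence

$$|\langle x_n,e_0\rangle|\ge\tfrac c2\sqrt\varepsilon\,\rho^2-264\,\varepsilon\rho^2.$$

Fix $\varepsilon$ so that the second term is at most half the first. Then (10) gives $r(x_n)\ge c\rho^4$, as required.

(ii) Choose $n_1<n_2<\cdots$ growing so fast that

$$n_k>2n_{k-1},\qquad\varepsilon_{n_k}\le4^{-k},\qquad n_{k-1}L_{n_k}^{-1/2}e^{CS(L_{n_k})}\to0.$$

This is possible by (3). Take the Hilbert sum of the examples from (i), and multiply the $k$th starting point by $2^{-k}$. Add their controls. These have disjoint supports, so the weights are again $\Gamma$-balanced.

In the $k$th example, $\|(W(u)-W(0))x_0\|\le a\le\sqrt{2/L_{n_k}}$. The earlier controls therefore change its state at time $n_k$, before scaling, by at most $n_{k-1}\sqrt{2/L_{n_k}}$. Hence $r(x_{n_k})\ge c\,2^{-k}e^{-CS(L_{n_k})}$ for large $k$, which proves (ii). □

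We now remove the viscosity term. A mapping is *odd* if $T(-x)=-Tx$ for all $x$.

**Theorem 3.3.** *Let $\theta_n\equiv0$ in (1).*

(i) *Suppose $S(\infty)=\infty$. For all odd nonexpansive mappings $T_i$ and all admissible $\Gamma$-balanced weights, $\{x_n\}$ converges strongly to a point of $\Omega$.*

(ii) *Suppose $S(\infty)<\infty$. There are two linear nonexpansive mappings, a starting point, and admissible $\Gamma$-balanced weights with $\alpha_n=1/2$ and $\beta_{n,i}\to1/4$, such that $\{x_n\}$ does not converge strongly.*

*Proof.* (i) Since $0\in\Omega$, the norms $\|x_n\|$ decrease to some $d\ge0$. By Lemma 2.1, $\sum r(x_k)^2<\infty$. The numbers

$$\Delta_j=\sum_{\tau_j\le k<\tau_{j+2}}r(x_k)^2$$

are therefore summable. As $S(\infty)=\infty$, we have $\Gamma(\tau_{j+1})\Delta_j\to0$ along a subsequence. All limits in $j$ below are taken along it.

Write $\tau=\tau_j$. Choose $1\le q\le\tau^2$ so that $z_j=x_{\tau+q}$ satisfies $\tau r(z_j)\le\sqrt{\Delta_j}$. As in (12), there is a block $[a,a+q)\subset[\tau,\tau^4)$ with $\|x_{a+q}-x_a\|^2\le2\Delta_j$.

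By oddness, $(-x_k)$ is also an orbit. Lemma 2.2 and the identity in (13) give

$$2d-\sqrt{2\Delta_j}\le\|x_a+x_{a+q}\|\le\|x_\tau+z_j\|+C\sqrt{\Gamma(\tau_{j+1})\Delta_j}.$$

For $n\le\tau$, nonexpansiveness gives $\|x_\tau+z_j\|\le\|x_n+z_j\|+\tau r(z_j)$. Thus $\liminf_j\|x_n+z_j\|\ge2d$ for each fixed $n$.

We finish with the parallelogram law, as in the classical case of one odd mapping. It gives

$$\limsup_j\|x_n-z_j\|^2\le4(\|x_n\|^2-d^2).$$

Hence $\{x_n\}$ is a Cauchy sequence. Its limit lies in $\Omega$, because $r(x_n)\to0$.

(ii) Apply Lemma 2.8 to an infinite ladder and the gates of Lemma 2.6 with $\eta=1/2$. By (9) and the remark after (7), we can choose $N_0$ so that

$$\sum_{j\ge1}\|\Phi_j^+e_j-e_{j-1}\|\le\tfrac12.$$

Then $\langle\Phi_1^+\cdots\Phi_J^+e_J,e_0\rangle\ge1/2$ for every $J$.

Use the adjoint mappings $T_\pm^*$ and start from $e_0$. Run the controls of $\Phi_1^+,\Phi_2^+,\dots$ in this order, each one reversed. The weights are $\Gamma$-balanced. Since $\Gamma$ is unbounded, Lemma 2.6(iii) shows that they converge.

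At the end of the $J$th control, the iterate is $(\Phi_1^+\cdots\Phi_J^+)^*e_0$. Its inner product with $e_J$ is at least $1/2$. Since the $e_J$ are orthonormal, the iterates cannot converge strongly. □

Combining the three theorems gives the following criterion.

**Corollary 3.4.** *The following statements are equivalent.*

(a) $\sum_j1/\Gamma(2^{2^j})=\infty$.

(b) *For $\theta_n=1/(n+2)$ and all $\delta,p$, the residual $r(x_n)$ tends to zero uniformly over all problems with $R\le1$ and all $\Gamma$-balanced weights admissible with constants $\delta,p$.*

(c) *For $\theta_n\equiv0$, the iteration converges strongly for all linear nonexpansive mappings and all admissible $\Gamma$-balanced weights.*

The counterexamples can be realized by standard splitting operators.

**Corollary 3.5.** *Theorems 3.2 and 3.3(ii) remain true in each of the following classes.*

(i) *$T_k=I-\frac32\mathcal A_k^*(I-J)\mathcal A_k$ for $k=1,2$, where $\|\mathcal A_k\|=1$ and $J$ is a linear resolvent. Here $\alpha_n=1/3$, and the weights $\beta_{n,k}$ and their balance bound are multiplied by $4/3$.*

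(ii) *$T_k=(2P_{Q_k}-I)(2P_C-I)$ for $k=1,2$, where $C,Q_1,Q_2$ are closed linear subspaces. Here $W_n$ is a convex combination of two Douglas–Rachford operators.*

*Proof.* Let $V_1,V_2$ be the linear mappings of an example.

For (i), take $\mathcal A_1x=(x,0)$, $\mathcal A_2x=(0,x)$ and $J=\frac12(I+V_1\oplus V_2)$. The mapping $J$ is firmly nonexpansive, hence a resolvent. Since $I-T_k=\frac34(I-V_k)$, the iterates are unchanged.

For (ii), use Schäffer's dilation [17]. On $\ell^2(\mathbb Z;\mathcal H)$ it is the orthogonal operator $U_k$ given by

$$(U_kx)_0=V_kx_0+(I-V_kV_k^*)^{1/2}x_{-1},\qquad(U_kx)_1=(I-V_k^*V_k)^{1/2}x_0-V_k^*x_{-1},$$

and $(U_kx)_s=x_{s-1}$ otherwise. Vectors that vanish at negative indices keep this property, and their zeroth coordinate evolves by $V_k$. Lower bounds for the residual and the failure of strong convergence thus pass from $V_k$ to $U_k$.

In the sum of two copies of this space, take $C=\{(x,x)\}$ and $Q_k=\{(U_kx,x)\}$. Then $T_k=U_k\oplus U_k^{-1}$, and we start in the first copy. □

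Admissible weights may vanish at individual steps, so the results also cover sequential methods whose order changes from sweep to sweep.

**Corollary 3.6.** *Let $F_1,\dots,F_m$ be firmly nonexpansive, with common fixed point set $\Omega\ne\emptyset$. Let $x_{n+1}=F_{i_n}x_n$, where each block $(i_{km},\dots,i_{km+m-1})$ is an arbitrary permutation of $1,\dots,m$. Then*

$$\max_i\|x_n-F_ix_n\|\le C\operatorname{dist}(x_0,\Omega)\,(\log n)^{-c}\qquad(n\ge2),$$

*with $c,C$ depending only on $m$. If the $F_i$ are odd, the iterates converge strongly.*

*For $m=2$ and infinitely many $n$, there are linear examples with $\|x_0\|=1$ whose residual at time $n$ is at least $c'(\log n)^{-C'}$, with $c',C'>0$ absolute.*

*Proof.* Put $T_i=2F_i-I$. The weights are admissible with $\delta=1/2$ and $p=2m-1$, and balanced with $\Gamma\equiv2$. Theorems 3.1 and 3.3(i) give the first two assertions.

For the last assertion, extend the shutter to length four by identity mappings. Use the patterns

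$$w^+=(1,-1,-1,1),\qquad w^-=(1,-1,1,-1).$$

Both consist of complete sweeps. Their transmissions are $\sum_{k\ge1}2^{-k}\cos(\pi k/2)=-1/5$ and $\sum_{k\ge1}(-2)^{-k}=-1/3$, so $\kappa=1/15$.

Apply Lemma 2.8 with this gate at every level $j\ge1$ and a fixed large $N_0$. Start from $e_J$, and let $n$ be the total length of the controls of the levels $J,\dots,1$. By (11), one choice of these controls gives $|\langle x_n,e_0\rangle|\ge\frac12\,15^{-J}$. Since $J\le C\log\log n$, (10) completes the proof. □
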